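# Newton-Based Minimization of Coercive Analytic Functions: Fast Asymptotic Convergence without Nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast convergence rates for Newton-type methods on nonconvex problems rest on nondegeneracy of the critical points, or on a related growth condition. We show that, asymptotically, coercive real analytic functions need no such hypothesis. We give two methods that use only function values, gradients and Hessians, and we analyze them in exact arithmetic from almost every starting point. The first eventually takes three Newton steps per iteration, and its gradient norm and objective error are $O((2/3)^k)$. This base is the same in every dimension and for every singularity. The second converges R-quadratically, and eventually takes a fixed, problem-dependent number of Newton steps per iteration. Both converge to a second-order critical point. With one random probe per iteration, the limit is almost surely a local minimizer. The length of the initial transient depends on the problem and is not bounded uniformly.

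## 1. Introduction

Newton's method is valued because its final rate of convergence does not depend on conditioning. Paternain, Mokhtari and Ribeiro [18] carried this property over to nonconvex problems. Their nonconvex Newton method leaves saddles at an exponential rate with base $3/2$ and reaches an $\varepsilon$-accurate local minimizer in $O(\log(1/\varepsilon))$ iterations. They assume that the Hessian eigenvalues at minima and saddles are bounded away from zero, and they name this assumption as a main limitation.

The assumption often fails. Symmetries produce continua of critical points, as in the matrix factorization experiment of [18]. Overparameterization produces flat, curved valleys. For analytic objectives the Łojasiewicz inequality still gives convergence of descent methods, but in general only at a sublinear rate that worsens with the singularity. We ask whether this loss is a property of the problem or of the methods.

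It is a property of the methods. Given a starting point $a$, we follow local minimizers of

$$F(x,\mu)=f(x)+\frac{\mu}{2}\|x-a\|^2 \tag{1.1}$$

as $\mu\to0$. For every coercive real analytic $f$ and almost every $a$, we prove the following.

1. On any bounded set and for all small $\mu$, the function $F(\cdot,\mu)$ is nondegenerate with a margin proportional to $\mu$. The power of $\mu$ is one, whatever the singularities of $f$ (Theorem 2.2).

2. Shrink $\mu$ by the factor $2/3$ in each iteration, and predict the $k$th iterate by extrapolation of order $\lfloor k/2\rfloor$. After a finite transient, three Newton steps per iteration suffice. Gradient norm and objective error $\varepsilon$ then cost $5\log_{3/2}(1/\varepsilon)+O(1)$ evaluations (Theorem 2.3).

3. A second method eventually squares $\mu$ in each iteration. It comes within distance $\varepsilon$ of its limit after $O(\log\log(1/\varepsilon))$ evaluations, with a problem-dependent coefficient (Theorem 2.4).

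Critical points need not be isolated. Neither method is given any constant of the problem. The results also cover subanalytic objectives with locally Lipschitz Hessian, and some noncoercive ones, including matrix factorization of any rank (Section 4).

These are statements about a fixed problem as $\varepsilon\to0$. The limits are always second-order critical. To exclude degenerate saddles we add an elementary random probe, for which we claim no efficiency bound. A general bound of that kind should not be expected, since testing local minimality of a quartic polynomial is NP-hard [17].

### 1.1. Related work

Logarithmic dependence on the accuracy is known for strict saddle functions that are strongly convex near their minimizers [9, 18]. The regularized saddle-free Newton method of [21] combines an $O(\varepsilon^{-3/2})$ worst-case bound with the classical local quadratic rate. Quadratic convergence extends to nonisolated minimizers under an error bound [26]. For $C^2$ functions this condition amounts to nondegeneracy transverse to a manifold of minimizers [20].

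Without an error bound, the standard tool is the inequality $\|\nabla f\|\ge c|f-f^*|^\theta$. It yields only sublinear rates for proximal methods when $\theta>1/2$ [1], and for cubic regularization when $\theta>2/3$ [27]. Davis, Drusvyatskiy and Jiang [3] obtain a local, nearly linear rate with adaptive gradient steps under fourth-order growth and further regularity. We impose no restriction on the order of growth.

Undamped Newton iterations can fail at irregular singularities [10]. Higher derivatives restore fast local convergence, through deflation at isolated roots [13] or tensor methods on uniformly convex functions [4]. The order of the derivatives they need grows with the singularity. Our methods use second derivatives and $n\times n$ linear algebra.

Several ingredients are classical. The homotopy (1.1) with a generic center is a probability-one homotopy in the sense of [2]. Extrapolation along a path of minimizers goes back to [7]. Interpolation in a fractional power of the parameter is the power series endgame of Morgan, Sommese and Wampler [16], and it also appears in interior-point methods [23]. Our second method is a safeguarded real version of that endgame, which is the closest earlier work. The proof of Theorem 2.2 follows the ideas of quantitative Sard theory [12, 25]. The probe is ordinary random search [22].

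To our knowledge, the new points are the universal rate obtained by extrapolation of growing order, and the global convergence and rate guarantees for the whole function class with a second-order oracle.

## 2. Extrapolated Newton Methods

We seek a local minimizer of $f:\mathbb R^n\to\mathbb R$. An *evaluation* returns $f$, $\nabla f$ and $\nabla^2f$ at one point. Arithmetic is exact. Derivatives of $F$ are taken with respect to $x$. For real $s\ge0$ put

$$\mu_s=(2/3)^s,\qquad \tau_s=8^{-s},\qquad F_s=F(\cdot,\mu_s).$$

**Definition 2.1 (accurate point).** A point $x$ is *$s$-accurate* if

$$\|\nabla F_s(x)\|\le\tau_s,\qquad \nabla^2F_s(x)\succeq-\tau_sI,\qquad F_s(x)+\mu_s\le f(a)+1. \tag{2.1}$$

The last condition holds at $x=a$, and it is preserved when $s$ increases. We use three subroutines.

- $\mathcal N_s(y)$ is the result of three undamped Newton steps on $F_s$, started at $y$. Here and below, a computation that meets a singular Hessian is treated as returning an inaccurate point.

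- $\mathrm{Descend}_s(x)$ starts from a point satisfying the last condition in (2.1). It decreases $F_s$ and returns an $s$-accurate point after finitely many evaluations. Any such routine will do, and Appendix A gives one.

- $\mathrm{Probe}_s(x)$ draws $z$ uniformly from the ball of radius $R\ge0$ about $x$. The probe is *accepted* if $F_s(z)\le F_s(x)-\sqrt{\mu_s}$, and then the routine returns $\mathrm{Descend}_s(z)$. Otherwise it returns $x$. The choice $R=0$ disables probing.

The first method uses the predictor

$$y_k=\sum_{j=1}^{r}(-1)^{j+1}\binom rj x_{k-j},\qquad r=\lfloor k/2\rfloor. \tag{2.2}$$

When a prediction fails, the method rebuilds its history with short continuation steps.

**Algorithm 1 (extrapolation of growing order).**

Input: $a\in\mathbb R^n$, $R\ge0$, and an integer $K\ge1$. Set $x_0=\mathrm{Descend}_0(a)$. For $k=1,2,\dots$:

1. *Fast step.* If $k>K$, set $x_k=\mathcal N_k(y_k)$. If this point is not $k$-accurate, or if $\|x_k-x_{k-1}\|>2^K/k$, declare a *failure* and set $K=2k$.
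2. *Slow step.* If now $k\le K$, set $x=x_{k-1}$. For $s=k-1+j2^{-k}$, $j=1,\dots,2^k$, replace $x$ by $\mathcal N_s(x)$ if that point is $s$-accurate, and by $\mathrm{Descend}_s(x)$ otherwise. Set $x_k=x$.
3. Replace $x_k$ by $\mathrm{Probe}_k(x_k)$. If the probe is accepted, set $K=\max\{K,2k\}$.

The second method keeps no history. It guesses an integer $w$ for which the path is analytic in $\mu^{1/w}$.

**Algorithm 2 (squaring the regularization).**

Input: $a\in\mathbb R^n$ and $R\ge0$. Set $s=8$, $w=1$ and $x=\mathrm{Descend}_8(a)$. For $k=1,2,\dots$:

1. Put $t=\mu_s^{1/w}$, $N=8w$, and $t_j=t(1-j4^{-s})$ for $j=1,\dots,N$. Obtain $z_j$ by $\lceil\log_2(2N)\rceil$ Newton steps on $F(\cdot,t_j^w)$, started at $x$.
2. Let $P$ be the polynomial curve of degree less than $N$ with $P(t_j)=z_j$. Put $x^+=\mathcal N_{2s}(P(t^2))$.
3. If $x^+$ is $2s$-accurate and $\|x^+-x\|\le1/s$, replace $(x,s)$ by $(x^+,2s)$. Otherwise declare a *failure* and replace $(x,s,w)$ by $(\mathrm{Descend}_{s+8}(x),\,s+8,\,w+1)$.
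4. Replace $x$ by $\mathrm{Probe}_s(x)$, and set $x_k=x$.

### 2.1. Convergence to local minima

**Assumption 1.** The function $f$ is subanalytic and twice continuously differentiable, and its Hessian is locally Lipschitz.

**Assumption 2.** The function $f$ is bounded below, and for every $a$ the set

$$\mathcal S_a=\{x:\ f(x)\le f(a)+1\ \text{ and }\ \|\nabla F(x,\mu)\|\le\mu\ \text{ for some }\mu\in(0,1]\}$$

is bounded.

Every real analytic function satisfies Assumption 1. Every continuous function that is coercive, meaning that its sublevel sets are bounded, satisfies Assumption 2.

The first result supplies the nondegeneracy that [18] assumes.

**Theorem 2.2.** *Let Assumption 1 hold. For almost every $a$ and every compact cube $Q$, there is $c\in(0,1]$ such that, for all $x\in Q$ and $0<\mu\le c$,*

$$\|\nabla F(x,\mu)\|\le c\mu\quad\Longrightarrow\quad \min_i\big|\lambda_i(\nabla^2F(x,\mu))\big|\ge c\mu .$$

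Newton's method therefore converges quadratically in a ball of radius proportional to $\mu_k=(2/3)^k$ about a local minimizer of $F_k$. We will show that the error of (2.2) is $O(k2^{-k})$. Comparing these two rates gives the main theorem.

**Theorem 2.3.** *Let Assumptions 1 and 2 hold. For almost every $a$, and any inputs $K$ and $R$, Algorithm 1 has the following properties.*

*(a) All but finitely many iterations consist of a successful fast step and a rejected probe. Such an iteration uses at most five evaluations and $O(n^3+nk)$ arithmetic operations.*

*(b) The iterates converge to a point $x^*$ with $\nabla f(x^*)=0$ and $\nabla^2f(x^*)\succeq0$. There are $C<\infty$ and an integer $w_*\ge1$ such that*

$$\|\nabla f(x_k)\|+|f(x_k)-f(x^*)|\le C(2/3)^k,\qquad \|x_k-x^*\|\le C(2/3)^{k/w_*}.$$

*(c) If $R>0$, then $x^*$ is a local minimizer of $f$ with probability one.*

The rate for the gradient and the objective is universal. The rate for the distance depends on $f$. If the cost of an iteration is allowed to depend on the problem, quadratic convergence is recovered.

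**Theorem 2.4.** *Let Assumptions 1 and 2 hold. For almost every $a$ and any $R\ge0$, Algorithm 2 has finitely many failures and accepted probes. Thus $w$ is eventually constant, and each iteration eventually uses $O(w\log(2w))$ evaluations. There are $C,\beta>0$ and a point $x^*$ with $\nabla f(x^*)=0$ and $\nabla^2f(x^*)\succeq0$ such that*

$$\|x_k-x^*\|\le C\exp(-\beta2^k).$$

*If $R>0$, then $x^*$ is a local minimizer of $f$ with probability one.*

In both theorems, the constants and the cost of the transient depend on $f$, the inputs, and the outcomes of the probes. Corollary 3.4 gives a nonasymptotic statement for Algorithm 1 without probes.

### 2.2. An illustrative example

For an integer $q\ge3$, consider the coercive polynomial

$$f(u,v)=(v-u^2)^2+u^{2q}.$$

Its only critical point is the origin, which lies on the floor of a flat parabolic valley.

Straight steps that stay inside the valley are slow, however they are chosen. Start at $(u_0,u_0^2)$ with $u_0>0$, and consider a polygonal path in $\{f\le u_0^{2q}\}$. On each segment $|v-u^2|\le u_0^q$. The second difference of $v-u^2$ over the endpoints and the midpoint is $-(\Delta u)^2/2$, so $|\Delta u|\le\sqrt8\,u_0^{q/2}$. To reach the value $\varepsilon=(u_0/2)^{2q}$, the coordinate $u$ must move by at least $u_0/2$. This takes at least

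$$\frac{u_0^{1-q/2}}{2\sqrt8}=\Omega_q\big(\varepsilon^{-1/4+1/(2q)}\big)$$

segments, for a decrease in $f$ by only the fixed factor $4^q$.

The regularization path satisfies $2q\,u^{2q-1}=\mu\,(a_1-u-2u(v-a_2))$. For $a_1>0$ this gives $u\sim(a_1\mu/2q)^{1/(2q-1)}$. Extrapolation of any fixed order leaves an error of order $\mu_k^{1/(2q-1)}$, which is much larger than $\mu_k$. The growing order in (2.2) reduces the error to $O(k2^{-k})$ for every $q$, without knowledge of $q$.

## 3. Convergence Analysis

We first study the regularization paths and then show that the algorithms follow them.

Call a set *definable* if it is definable in the o-minimal structure $\mathbb R_{\rm an}$. Under Assumption 1, the restrictions of $f$, $\nabla f$ and $\nabla^2f$ to any compact cube are definable. We use the following standard facts [5, 6, 19].

- **(D1)** Sets described by first-order formulas in definable data are definable. A definable subset of $\mathbb R$ is a finite union of points and intervals.
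- **(D2)** The members of a definable family have a uniformly bounded number of connected components.
- **(D3)** A definable function on a cube is continuous outside a null set.
- **(D4)** Let $(\Gamma_\mu)_{0<\mu\le1}$ be a uniformly bounded definable family of finite subsets of $\mathbb R^n$. There are an integer $w_*\ge1$ and finitely many maps $\phi_j$, holomorphic near $0\in\mathbb C$, such that $\Gamma_\mu=\{\phi_j(\mu^{1/w_*})\}_j$ for all small $\mu>0$.

The last fact combines cell decomposition with the subanalytic Puiseux theorem.

**Proof of Theorem 2.2.** It suffices to fix $Q=[-\varrho,\varrho]^n$ with $\varrho\in\mathbb N$ and to treat almost every $a\in Q$. Put $G_\mu(x)=x+\nabla f(x)/\mu$. Then $\nabla F=\mu(G_\mu-a)$ and $\nabla^2F=\mu DG_\mu$. Define

$$E(\mu,\eta)=\{a\in Q:\ G_\mu(x)=a\ \text{ and }\ \sigma_{\min}(DG_\mu(x))<\eta\ \text{ for some }x\in Q\}.$$

We claim that, for a constant $C_Q$ independent of $\mu\in(0,1]$,

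$$\operatorname{vol}E(\mu,\eta)\le C_Q\,\eta. \tag{3.1}$$

Let $\Omega=\{x\in Q: G_\mu(x)\in Q,\ \det DG_\mu(x)\ne0\}$. Let $\Psi_{ij}$ be the map obtained from $G_\mu$ by replacing its $j$th component with the $i$th coordinate of $x$. Then $\Psi_{ij}(\Omega)\subset Q$, and Cramer's rule gives

$$|(DG_\mu^{-1})_{ij}|\,|\det DG_\mu|=|\det D\Psi_{ij}|\quad\text{on }\Omega,$$

where $DG_\mu^{-1}$ denotes the inverse matrix.

A regular point of $\Psi_{ij}$ is isolated in its fiber. By (D2), a fiber contains at most $\nu$ such points in $Q$, with $\nu$ independent of the fiber and of $\mu$. Two applications of the area formula give

$$\int_Q\ \sum_{x\in\Omega,\ G_\mu(x)=a}|(DG_\mu(x)^{-1})_{ij}|\,da=\int_\Omega|\det D\Psi_{ij}|\,dx\le\nu\operatorname{vol}Q .$$

The critical values of $G_\mu$ form a null set. At every other point of $E(\mu,\eta)$, the integrands on the left, summed over $i$ and $j$, exceed $1/\eta$. This proves (3.1) with $C_Q=n^2\nu\operatorname{vol}Q$.

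Next consider the definable function

$$\chi(a)=\sup\{\eta\in[0,1]:\ a\notin E(\mu,\eta)\text{ for all }0<\mu\le\eta\}.$$

Suppose $\chi(a)=0$, and fix $\eta>0$. The sets $E(\mu,\eta)$ increase with $\eta$, so $\{\mu:a\in E(\mu,\eta)\}$ accumulates at zero. By (D1) it contains all small $\mu>0$. Hence

$$\{\chi=0\}\subset\liminf_{j\to\infty}E(1/j,\eta).$$

Fatou's lemma and (3.1) bound the volume of this set by $C_Q\eta$. Since $\eta$ is arbitrary, $\chi>0$ almost everywhere.

By (D3), for almost every $a$ there is $c\in(0,1]$ such that the closed ball of radius $c$ about $a$ lies in $Q$ and $\chi>c$ on it. If $x\in Q$, $\mu\le c$ and $\|\nabla F(x,\mu)\|\le c\mu$, then $G_\mu(x)$ lies in this ball. Therefore $\sigma_{\min}(DG_\mu(x))\ge c$. ∎

For the rest of the section, let both assumptions hold and fix $a$ as in Theorem 2.2. Choose a cube $Q$ containing the unit neighborhood of $\mathcal S_a$, and let $c$ be its constant. Choose $L,M\ge1$ so that, on $Q$, the Hessian is $L$-Lipschitz and $\|\nabla^2f\|+1\le M$. Define

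$$\Gamma_\mu=\{x:\ \nabla F(x,\mu)=0,\ \ \nabla^2F(x,\mu)\succ0,\ \ F(x,\mu)+\mu\le f(a)+1\}\subset\mathcal S_a .$$

These sets are discrete, hence finite by (D2), so (D4) applies. Choose an integer $k_0\ge1$ and $B\ge1$ such that:

- $\mu_{k_0}\le c$, and the representation in (D4) holds for $\mu\le\mu_{k_0}$;
- each $\phi_j$ is holomorphic near the closed disc $|t|\le\mu_{k_0}^{1/w_*}$, and $\|\phi_j-a\|\le B$ on that disc.

We call the maps

$$X(\zeta)=\phi_j\big((2/3)^{\zeta/w_*}\big)$$

*branches*, and call $X(\infty)=\phi_j(0)$ the *endpoint* of $X$. Every branch is holomorphic on the half-plane $\operatorname{Re}\zeta\ge k_0$ and satisfies $\|X-a\|\le B$ there. This property makes no reference to $w_*$, which is why the rate in Theorem 2.3 is universal.

Put

$$e_s=\frac2c\Big(\frac3{16}\Big)^s,\qquad A=3^{k_0+1}B+\frac{11}c,\qquad \Lambda=\max\{2,B,L,M,1/\mu_{k_0}\}.$$

Let $k_1\ge4k_0$ be the least integer such that, for all $s\ge k_1$,

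$$\tau_s<\frac{c^2\mu_s^2}{8L},\qquad M\Big(\frac{LAs}c\Big)^89^{-s}\le\tau_s,\qquad 2B^2\mu_s<\sqrt{\mu_s},\qquad 2e_s\le\frac1{s+1},\qquad 3B\le2^s. \tag{3.2}$$

Since $1/c\le\Lambda$ and $A=\Lambda^{O(1)}$, we have $k_1=O(\log\Lambda)$ with an absolute implied constant.

We say that $x$ *follows $X$ at $s$* if $x$ is $s$-accurate and $\|x-X(s)\|\le e_s$.

**Lemma 3.1.** *Let $s\ge k_1$.*

*(a) Every $s$-accurate point follows some branch at $s$.*

*(b) If $\|y-X(s)\|\le As2^{-s}$, then $\mathcal N_s(y)$ follows $X$ at $s$.*

*(c) If $x$ follows $X$ at $s$, then $0\le F_s(x)-f(X(\infty))\le2B^2\mu_s$.*

*(d) If an accepted probe at $s$ replaces a point following $X$ by one following $\tilde X$, then $f(\tilde X(\infty))<f(X(\infty))$.*

*Proof.* See Appendix B. ∎

The next lemma shows that the predictor meets the requirement of part (b), even though it is computed from inexact points.

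**Lemma 3.2.** *Let $k\ge4k_0$ and $r=\lfloor k/2\rfloor$. If $\|x_l-X(l)\|\le e_l$ for $k-r\le l<k$, then $\|y_k-X(k)\|\le Ak2^{-k}$.*

*Proof.* We use the Nörlund–Rice integral [8]. By the residue theorem,

$$D:=\sum_{j=0}^r(-1)^j\binom rjX(k-j)=\frac{r!}{2\pi\mathrm i}\oint\frac{X(\zeta)-a}{\prod_{j=0}^r(\zeta-k+j)}\,d\zeta ,$$

where the contour surrounds $k-r,\dots,k$. The integrand is $O(|\zeta|^{-2})$ in the half-plane, so the contour can be moved to the line $\operatorname{Re}\zeta=k_0$.

Write $\zeta=k_0+\mathrm iv$ and $d=k-k_0$. Then $d\ge3k/4\ge r+1$. The factors with $j=0,1$ have product at least $(d-1)^2+v^2$ in modulus. Each remaining factor has modulus at least $d-j$. Thus

$$\|D\|\le\frac{r!\,B}{2\pi\prod_{j=2}^r(d-j)}\int_{\mathbb R}\frac{dv}{(d-1)^2+v^2}=\frac B2\binom{d-1}r^{-1}.$$

Moreover,

$$\binom{d-1}r=\binom kr\prod_{j=d}^k\Big(1-\frac rj\Big)\ge\frac{2^k}{k+1}\,3^{-k_0-1}.$$

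Hence $\|D\|\le3^{k_0+1}Bk2^{-k}$.

It remains to account for the errors in the history. With $\gamma=3/16$, they contribute at most

$$\frac2c\sum_{j=1}^r\binom rj\gamma^{k-j}\le\frac2c\,\gamma^{k-r}(1+\gamma)^r\le\frac2c\Big(\frac{57}{256}\Big)^{k/2}\le\frac2c\,2^{-k}.$$

Adding the two bounds proves the lemma. ∎

**Proposition 3.3.** *Suppose that, at the end of an iteration $k\ge k_1$ of Algorithm 1, the point $x_k$ follows $X$ and $K\ge2k$. Then, until a probe is accepted, no failure occurs and every iterate $x_l$ follows $X$ at $l$.*

*Proof.* Cauchy's estimate gives $\|X'(s)\|\le B/(s-k_0)\le B$ for $s\ge k_1$. We use induction on $l>k$.

Suppose $l\le K$. Consider a substep from $s'$ to $s=s'+2^{-l}\le l$ whose initial point $x$ follows $X$ at $s'$. Then

$$\|x-X(s)\|\le e_{s-1}+B2^{-l}\le(11/c+B)\,2^{-s}.$$

By Lemma 3.1(b), the point $\mathcal N_s(x)$ follows $X$ at $s$, so the algorithm keeps it. Applying this to each substep shows that $x_l$ follows $X$.

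Suppose $l>K\ge2k$. The predictor uses only iterates with indices at least $l/2>k$. Lemmas 3.2 and 3.1(b) show that $\mathcal N_l(y_l)$ follows $X$ at $l$. By (3.2), its distance from $x_{l-1}$ is at most

$$\frac B{l-1-k_0}+2e_{l-1}\le\frac{3B}l\le\frac{2^K}l .$$

Both tests of the fast step are therefore passed. ∎

We record what following a branch means for $f$. If $x$ follows $X$ at $s\ge k_1$, then $\|x-a\|\le B+1$. Together with (2.1), Lemma 3.1(c) and the analyticity of $\phi_j$, this gives

$$\begin{aligned}\|\nabla f(x)\|&\le(B+2)\mu_s, & \nabla^2f(x)&\succeq-2\mu_sI,\\ |f(x)-f(X(\infty))|&\le2B^2\mu_s, & \|x-X(\infty)\|&\le C_0\,\mu_s^{1/w_*},\end{aligned} \tag{3.3}$$

where $C_0$ depends only on $f$ and $a$.

**Corollary 3.4.** *If $R=0$ and the input satisfies $K\ge2k_1$, then Algorithm 1 never fails. The bounds (3.3) hold with $x=x_k$, $s=k$ and a single branch $X$, for all $k\ge k_1$. For $K=2k_1$, the slow steps consist of $\Lambda^{O(1)}$ substeps in total, each with tolerance at least $\Lambda^{-O(1)}$.*

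*Proof.* Apply Lemma 3.1(a) and Proposition 3.3 at $k=k_1$. There are fewer than $2^{K+1}$ substeps, and their tolerances are at least $8^{-K}$. ∎

The dimension and the singularity enter these substep and tolerance bounds only through $\Lambda$. The corresponding statement for Algorithm 2 is as follows.

**Proposition 3.5.** *There is $s_1\ge k_1$ with the following property. If an iteration of Algorithm 2 starts with $s\ge\max\{s_1,8w\}$, and $w$ is a multiple of $w_*$, then that iteration does not fail.*

*Proof.* See Appendix C. ∎

**Proof of Theorems 2.3 and 2.4.** We first show that failures and accepted probes stop.

In Algorithm 1, call either event a *reset*. Suppose a reset occurs in an iteration $k\ge k_1$. At the end of that iteration $K\ge2k$, and $x_k$ follows some branch by Lemma 3.1(a). By Proposition 3.3, the iterates follow this branch until the next accepted probe, and the same reasoning then applies again. Each of these later probes strictly lowers the value of $f$ at the endpoint, by Lemma 3.1(d). There are finitely many branches, so there are finitely many resets.

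Thus $K$ is eventually constant, and every sufficiently late iteration is fast. It uses three evaluations for the Newton steps, one for the test, and one for the probe. The linear algebra costs $O(n^3)$ operations and the predictor costs $O(nk)$. This proves Theorem 2.3(a). The distance test also gives $\|x_k-x_{k-1}\|\to0$.

In Algorithm 2, the inequality $s\ge8w$ always holds, and $s\to\infty$. With infinitely many failures, $w$ would take every positive integer value. Some iteration would then start with $s\ge s_1$ and $w$ a multiple of $w_*$. By Proposition 3.5 no later iteration could fail, which is a contradiction.

After the last failure, step 3 moves the point by at most $1/s$. The set of endpoints is finite. By (3.3), once $s$ is large, all branches followed just before and just after step 3 therefore have the same endpoint. Lemma 3.1(d) now shows that only finitely many probes are accepted. Again $\|x_k-x_{k-1}\|\to0$.

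For both algorithms, Lemma 3.1(a) and (3.3) show that the distance from $x_k$ to the finite set of endpoints tends to zero. Consecutive differences also tend to zero, so $x_k$ converges to one endpoint $x^*$. For large $k$, every branch followed by $x_k$ has this endpoint. The rates and the second-order conditions now follow from (3.3), because $s=k$ in Algorithm 1 and $s$ eventually doubles in each iteration of Algorithm 2.

Finally, let $R>0$ and let $\bar x$ be an endpoint that is not a local minimizer. There are $\eta>0$ and a ball $\mathcal D$ of positive radius, lying within distance $R/2$ of $\bar x$, on which $f\le f(\bar x)-\eta$. If $s$ is large and the current point is close enough to $\bar x$, then the probing ball contains $\mathcal D$ and every probe in $\mathcal D$ is accepted. Conditionally on the past, such a probe is accepted with probability bounded below by a positive constant.

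The probability of converging to $\bar x$ with finitely many accepted probes is therefore zero. A union over the finitely many endpoints completes the proof. ∎

## 4. Application to Matrix Factorization

The experiment in [18] minimizes $\frac12\|Y-UV^\top\|_F^2$. This objective is not coercive, and its scaling symmetry makes every nonzero critical point degenerate. It nevertheless satisfies our assumptions.

**Proposition 4.1.** *Let $g$ be a coercive real analytic function of a matrix. For any number $d$ of columns, $f(U,V)=g(UV^\top)$ satisfies Assumptions 1 and 2.*

*Proof.* Only the boundedness of $\mathcal S_a$ needs proof. Let $x=(U,V)\in\mathcal S_a$. Then $\nabla f(x)=-\mu(x-a')$ for some $\mu>0$ and some $a'=(U',V')$ with $\|a'-a\|\le1$. The identity $U^\top\nabla_Uf=(\nabla_Vf)^\top V$ gives

$$U^\top U-V^\top V=U^\top U'-V'^\top V .$$

Consequently,

$$\frac{\|x\|^4}d\le\|U^\top U+V^\top V\|_F^2=\|U^\top U-V^\top V\|_F^2+4\|UV^\top\|_F^2\le\|a'\|^2\|x\|^2+4\|UV^\top\|_F^2 .$$

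Coercivity of $g$ bounds $UV^\top$ on $\mathcal S_a$. Hence $x$ is bounded. ∎

Theorems 2.3 and 2.4 thus apply with no condition on the rank, the spectral gaps, or the amount of overparameterization.

## 5. Conclusion

On coercive analytic functions, degeneracy does not force second-order methods to converge sublinearly. Regularization about a generic center creates Newton basins of radius proportional to $\mu$. Analyticity makes the centers of these basins predictable to an accuracy better than $\mu$. Together these facts give a linear rate with a universal base, and an R-quadratic rate at a problem-dependent cost per iteration.

Two limitations remain. The transient can be very long, and we do not obtain a bound that is uniform over nearly degenerate problems. The main obstacle is that a path of minimizers may end at a very small positive $\mu$, where the algorithms fall back on ordinary descent. In addition, both predictors have large coefficients, so an implementation would need increasing precision. We have not analyzed rounding errors or run numerical experiments.

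## Appendix A. Consequences of the Lipschitz continuity of the Hessian

The following estimates are standard; see, for example, [11, 14].

**Lemma A.1.** *Let $\nabla^2h(p)\succeq\lambda I$ with $\lambda>0$. Suppose that $\nabla^2h$ is $L$-Lipschitz on the closed ball $\mathcal B$ of radius $\lambda/(2L)$ about $p$. Then $\nabla^2h\succeq(\lambda/2)I$ on $\mathcal B$, and the following hold.*

*(a) If $\|\nabla h(p)\|<\lambda^2/(8L)$, then $h$ has a critical point $\bar x\in\mathcal B$ with $h(\bar x)\le h(p)$ and $\|\bar x-p\|\le2\|\nabla h(p)\|/\lambda$.*

*(b) If $\nabla h(p)=0$ and $u=L\|y-p\|/\lambda\le1/2$, then $J$ Newton steps from $y$ are defined and end within distance $(\lambda/L)u^{2^J}$ of $p$.*

*Proof.* The Hessian bound is immediate. Put $\rho=\lambda/(2L)$. In case (a), on the boundary of $\mathcal B$,

$$h\ge h(p)-\rho\|\nabla h(p)\|+\lambda\rho^2/4>h(p).$$

The minimizer of $h$ over $\mathcal B$ is therefore interior. Strong monotonicity of $\nabla h$ gives the bound on its distance from $p$.

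In case (b), one Newton step satisfies

$$\|y^+-p\|\le\frac2\lambda\,\|\nabla^2h(y)(y-p)-\nabla h(y)\|\le\frac L\lambda\|y-p\|^2 .$$

Iterating this inequality proves the claim. ∎

**A descent routine.** If $\|\nabla F_s\|>\tau_s$, take an Armijo backtracking step along $-\nabla F_s$. Otherwise, if the least Hessian eigenvalue is below $-\tau_s$, choose a corresponding unit eigenvector $v$ with $v^\top\nabla F_s\le0$. Halve $\eta$, starting from $1$, until the step $\eta v$ decreases $F_s$ by at least $\tau_s\eta^2/4$. This use of negative curvature is classical [15].

Since $f$ is bounded below, the sublevel sets of $F_s$ are compact. The gradient and Hessian are Lipschitz on bounded sets. Each step therefore decreases $F_s$ by an amount bounded away from zero, and the routine terminates.

## Appendix B. Proof of Lemma 3.1

We apply Lemma A.1 with $\lambda=c\mu_s$ at points of $\mathcal S_a$. The balls involved have radius at most $1/2$, so they lie in $Q$. Theorem 2.2 gives $\nabla^2F_s(X(s))\succeq c\mu_sI$ for every branch $X$.

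Along a branch, the derivative of the value of $F$ with respect to $\mu$ is $\|X-a\|^2/2\in[0,B^2/2]$. Hence $F_s(X(s))$ is nonincreasing in $s$, and

$$0\le F_s(X(s))-f(X(\infty))\le B^2\mu_s/2. \tag{B.1}$$

**(a)** An $s$-accurate point $x$ belongs to $\mathcal S_a$, and (3.2) gives $\tau_s<c\mu_s$. By Theorem 2.2, all eigenvalues of $\nabla^2F_s(x)$ have modulus at least $c\mu_s$. They are also at least $-\tau_s$, so they are at least $c\mu_s$.

Lemma A.1(a) now gives a critical point within distance $2\tau_s/(c\mu_s)=e_s$ of $x$. It has a positive definite Hessian and no larger value of $F_s$. It therefore belongs to $\Gamma_{\mu_s}$, and equals $X(s)$ for some branch.

**(b)** Put $u=L\|y-X(s)\|/(c\mu_s)$, so that $u\le(LAs/c)(3/4)^s$. Since $(3/4)^8<1/9$, (3.2) gives $u^8\le\tau_s/M$. In particular $u\le1/2$, because $s\ge4$.

By Lemma A.1(b), the point $x=\mathcal N_s(y)$ satisfies $\|x-X(s)\|\le\tau_s/M\le e_s$ and $\nabla^2F_s(x)\succ0$. It follows that $\|\nabla F_s(x)\|\le\tau_s$ and $F_s(x)\le F_s(X(s))+\tau_s$. Since $s\ge k_0+2$,

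$$F_s(x)+\mu_s\le F_{k_0}(X(k_0))+2\mu_s\le F_{k_0}(X(k_0))+\mu_{k_0}\le f(a)+1 .$$

Thus $x$ is $s$-accurate and follows $X$.

**(c)** By (3.2), $e_s<c\mu_s/(4L)$. So $F_s$ is convex on a ball about $X(s)$ that contains $x$. This gives

$$0\le F_s(x)-F_s(X(s))\le\tau_se_s\le\mu_s .$$

Adding (B.1) proves the claim.

**(d)** Let $x$ and $\tilde x$ be the points before and after the probe. By (c) and (3.2),

$$f(\tilde X(\infty))\le F_s(\tilde x)\le F_s(x)-\sqrt{\mu_s}\le f(X(\infty))+2B^2\mu_s-\sqrt{\mu_s}<f(X(\infty)). \qquad ∎$$

## Appendix C. Proof of Proposition 3.5

All thresholds on $s$ in this proof are independent of $w$. By Lemma 3.1(a), the current point $x$ follows a branch $X$. Let $\phi$ be the corresponding map in (D4), and put

$$\psi(z)=\phi(z^{w/w_*}),\qquad T=\mu_{k_0}^{1/w}.$$

Then $\psi$ is holomorphic near $|z|\le T$, and $\|\psi-a\|\le B$ on that disc. Also $\psi(z)\in\Gamma_{z^w}$ for $0<z\le T$, with $\psi(t)=X(s)$ and $\psi(t^2)=X(2s)$.

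From $s\ge4k_0$ and $s\ge8w$ we get $s/2-k_0\ge2w$. Therefore

$$t\le\sqrt t\le T/2,\qquad \frac t{T-t}\le\sqrt t,\qquad N\le s. \tag{C.1}$$

**Interpolation of exact values.** Let $P_*$ interpolate $\psi$ at $t_1,\dots,t_N$. Hermite's formula reads

$$\psi(t^2)-P_*(t^2)=\frac1{2\pi\mathrm i}\oint_{|z|=T}\frac{\psi(z)-a}{z-t^2}\prod_{j=1}^N\frac{t^2-t_j}{z-t_j}\,dz .$$

The nodes and $t^2$ lie in $[0,t]$. By (C.1),

$$\|\psi(t^2)-P_*(t^2)\|\le2B\,t^{N/2}=2B\mu_s^4\le2B\,4^{-s}. \tag{C.2}$$

**Accuracy at the nodes.** We have $t_j^w\ge\mu_s(1-s^24^{-s})\ge\mu_s/2$. By Theorem 2.2, the Hessian of $F(\cdot,t_j^w)$ at $\psi(t_j)$ is at least $\lambda I$, where $\lambda=c\mu_s/2$.

Cauchy's estimate gives $\|\psi'\|\le B/(T-t)\le B/t$ on $[0,t]$. Hence, for large $s$,

$$\frac L\lambda\|x-\psi(t_j)\|\le\frac{2L}c\Big(\frac32\Big)^s\big(e_s+Bs4^{-s}\big)\le2^{-s}.$$

Lemma A.1(b), with $2^J\ge2N$, yields $\|z_j-\psi(t_j)\|\le4^{-sN}$.

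The absolute values of the Lagrange weights at $t^2$ sum to at most

$$4^{s(N-1)}\sum_{j=1}^N\frac1{(j-1)!\,(N-j)!}=4^{s(N-1)}\frac{2^{N-1}}{(N-1)!}\le4^{s(N-1)},$$

because $N\ge8$. Therefore $\|P(t^2)-P_*(t^2)\|\le4^{-s}$.

**Correction.** Combining the last bound with (C.2),

$$\|P(t^2)-X(2s)\|\le(2B+1)\,2^{-2s}\le A\,(2s)\,2^{-2s}.$$

By Lemma 3.1(b), the point $x^+$ follows $X$ at $2s$, so it is $2s$-accurate. Finally, (3.3) gives $\|x^+-x\|\le2C_0\mu_s^{1/w_*}\le1/s$ for large $s$. Both tests in step 3 are passed. ∎
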